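\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Gap}{{\rm Gap}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Randomized distributed computation of generalized Nash equilibria
with $\Theta(\varepsilon^{-3/2})$ subgames for hypomonotone games
that are monotone on the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed computation of a variational generalized Nash equilibrium
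(GNE) under affine coupling constraints when the game is {\it monotone only on the
feasible set}. On the product of the compact local sets, the pseudo-subdifferential
is bounded and hypomonotone, but need not be Lipschitz. The constraints satisfy a
linear error bound. We give a randomized proximal point algorithm that reaches
expected gap and infeasibility $\varepsilon$ after an expected number
$O(\varepsilon^{-3/2})$ of inexactly solved, strongly monotone subgames. Standard
arguments give $O(\varepsilon^{-2})$. We then prove that the exponent $3/2$ is
optimal for games with many players. Two groups tied by a consensus constraint
need $\Omega(\varepsilon^{-3/2})$ exchanges of finite messages in the worst case,
whatever they compute locally. For games that are strongly monotone on the feasible
set, the bounds match up to an absolute constant when the error-bound constant is
fixed. As an application, a class of monotone network games with scalar decisions
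and non-Lipschitz pairwise interactions is solved with a better exponent than that
of the subgradient method.
\end{abstract}

\section{Introduction}

Networks of agents who share limited resources are commonly modelled as games with
coupling constraints, and the variational GNE is the standard solution concept
\cite{rosen,fk}. It solves a variational inequality over the set $X$ of jointly
feasible decisions. The centralized theory therefore asks for monotonicity only on
$X$, as in Rosen's original condition \cite{rosen}.

Distributed primal-dual algorithms ask for more. They enforce the coupling
constraints through multipliers, so their iterates leave $X$, and their analysis
assumes monotonicity on the whole product $\Omega$ of the local sets
\cite{yp,yp2,bag}. Under that assumption Yi and Pavel \cite{yp} showed that
Lipschitz continuity is unnecessary. Their preconditioned proximal point algorithms
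(PPPA) alternate between a regularized subgame without coupling constraints and a
multiplier update. Iterations of this type have an ergodic complexity of order
$1/\varepsilon$ \cite{cp}. However, the assumption restricts the objectives at
profiles that violate the constraints, and in the examples of \cite{yp} it is
checked numerically.

Less is known without it. Progressive decoupling \cite{rock19} applies when a
quadratic penalty on the constraints makes the operator monotone, which can fail
even for linear games (Remark~\ref{rem_weak}). The nonmonotone theory of PPPA in
\cite{evens} assumes a weak Minty condition. One can always run the subgradient
method with projections onto $X$, or the proximal point method on $X$ with accurate
inner solutions \cite{rock76}. The usual analysis of either gives order
$\varepsilon^{-2}$, and we know of no better bound for this class. The closest lower
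bounds are of order $1/\varepsilon$. They concern sums of nonsmooth convex functions
\cite{as,scaman} and smooth saddle problems \cite{lrs}, and they confine the iterates
to certain linear spans.

This paper determines the worst-case cost of giving up monotonicity outside $X$.
We assume that the pseudo-subdifferential is bounded and {\it hypomonotone} on the
compact set $\Omega$, which is what makes sufficiently regularized subgames strongly
monotone, and that the constraints satisfy a linear error bound. The contributions
are as follows.

(i): A center-free algorithm with shared random bits reaches expected error
$\varepsilon$ with $O(\varepsilon^{-3/2})$ subgames and multiplier updates in
expectation (Theorem~\ref{thm_upper}). It stops the inner PPPA at a random stage and
extrapolates, so that its error is large but almost unbiased. This device is
randomized multilevel Monte Carlo \cite{giles,rg}. It was applied to proximal points
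under stochastic oracles in \cite{asi,akw}. Here the data are deterministic, and the
bias comes from the coupling constraints.

(ii): The bound cannot be improved by any protocol with finite messages, once the
number of players is polynomially large in $1/\varepsilon$ and in the logarithm of
the message length (Theorem~\ref{thm_lower}). There is no span or oracle
restriction. The same theorem gives the matching bound for games that are strongly
monotone on $X$. The proof is a reduction from pointer jumping \cite{nw,ccm}. Its
main ingredient is a new pair of bounded hypomonotone operators with a monotone sum.

(iii): Consider games that are monotone everywhere, with scalar decisions, bounded
degree, and bounded pairwise marginal costs that are Lipschitz after averaging over
the neighbour's decision. They are solved to gap $\varepsilon$ per player in
$O(\varepsilon^{-3/2}\ln(1/\varepsilon))$ expected rounds of marginal cost
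evaluations, independently of the network size (Theorem~\ref{thm_pair}).

Section~\ref{sec_pre} collects preliminaries and Section~\ref{sec_game} states the
assumptions. Section~\ref{sec_alg} presents the algorithms, and
Section~\ref{sec_conv} analyzes them. Section~\ref{sec_low} proves optimality.
Section~\ref{sec_app} contains applications and Section~\ref{sec_con} concludes.
The hard games are constructed in the Appendix.

\section{Notations and preliminaries}\label{sec_pre}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm,
and $\|x\|_\Phi^2=\ip{x}{\Phi x}$. For a closed convex set $Y$, $P_Y$ is the
projection and $N_Y$ the normal cone operator. The letter $C$ denotes absolute
constants that may change from line to line. In the theorems and proofs, $O(\cdot)$
hides only absolute constants.

An operator $\mathfrak A$ is {\it monotone on $Y$} if $\ip{u-v}{x-y}\ge0$ for all
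$x,y\in Y$, $u\in\mathfrak Ax$, $v\in\mathfrak Ay$. It is $\mu$-strongly monotone on
$Y$ if $\mathfrak A-\mu\Id$ is monotone on $Y$, and $\rho$-hypomonotone on $Y$ if
$\mathfrak A+\rho\Id$ is.

We use two standard facts \cite{bc}. First, let $Y$ be nonempty, compact and convex,
and let $\mathfrak A$ be bounded on $Y$ with closed graph and nonempty convex
values. Then $\mathfrak A+N_Y$ has a zero, by Kakutani's theorem, and the zero is
unique under strong monotonicity. Second, let $\mathfrak M$ be monotone and $\Phi$
symmetric positive definite. The PPPA step $\varpi\mapsto\varpi^+$ defined by
$\Phi(\varpi-\varpi^+)\in\mathfrak M\varpi^+$ is nonexpansive in $\|\cdot\|_\Phi$,
and for every $\hat\varpi$,
\begin{equation}\label{eq_fejer}
\|\varpi^+-\hat\varpi\|_\Phi^2\le\|\varpi-\hat\varpi\|_\Phi^2
-2\ip{\Phi(\varpi-\varpi^+)}{\varpi^+-\hat\varpi}.
\end{equation}

\section{Game formulation}\label{sec_game}

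Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\R^{n_i}$ to minimize
$f_i(x_i,\bx_{-i})$, which is convex in $x_i$. Let $\Omega=\prod_i\Omega_i$. The
pseudo-subdifferential is $\partial F(\bx)=\prod_i\partial_if_i(x_i,\bx_{-i})$.
Player $i$ privately holds $f_i$, $\Omega_i$, $A_i\in\R^{m\times n_i}$ and
$b_i\in\R^m$. With $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i$, the feasible set is
\[
X=\{\bx\in\Omega:\ A\bx=b\}\qquad\text{or}\qquad X=\{\bx\in\Omega:\ A\bx\le b\}.
\]
Put $\mathcal C=\R^m$ in the first case and $\mathcal C=\R^m_+$ in the second, so
that $\|P_{\mathcal C}(A\bx-b)\|$ is the constraint violation. A {\it variational
GNE} is a zero of $\partial F+N_X$. Every such point is a GNE \cite{fk}.

\begin{assum}\label{as1}
Each $\Omega_i$ is compact and convex, and $\Omega$ has diameter at most $D$. On
$\Omega$, $\partial F$ has closed graph and nonempty convex values, whose elements
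have norm at most $G$. It is $\rho$-hypomonotone on $\Omega$ and $\mu$-strongly
monotone on $X$, where $0\le\rho,\mu\le G/D$.
\end{assum}

The value $\mu=0$ is allowed, and $\rho,\mu\le G/D$ can always be arranged by
enlarging $G$.

\begin{assum}\label{as2}
$X\neq\emptyset$, and there are $a>0$ and $\kappa\ge1$ such that $\|A\|\le a$ and
$\dist(\bx,X)\le\frac\kappa a\|P_{\mathcal C}(A\bx-b)\|$ for all $\bx\in\Omega$.
\end{assum}

Such a $\kappa$ exists when the $\Omega_i$ are polytopes, by Hoffman's bound, and
for inequality constraints with a Slater point.

\begin{rem}\label{rem_weak}
The monotonicity assumption of \cite{yp} is the case $\rho=0$. Hypomonotonicity
holds, for example, whenever $f_i$ is a convex function of $x_i$ alone plus a
function of $\bx$ with Lipschitz gradient. A quadratic penalty need not restore
monotonicity. The pseudo-gradient $(x_1-x_2,0)$ is monotone on $\{x_1=x_2\}$, but
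the penalized form $u_1(u_1-u_2)+e(u_1-u_2)^2$ is indefinite for every $e$.
\end{rem}

We measure accuracy by
\[
\Gap(\bx)=\sup_{\by\in X,\ g\in\partial F(\by)}\ip{g}{\bx-\by},\qquad
\Err(\bx)=\Gap(P_X\bx)+G\,\dist(\bx,X).
\]
The function $\Gap$ is $G$-Lipschitz and nonnegative on $X$. By Minty's lemma,
$\Err$ vanishes exactly at the variational GNE. If $\mu>0$, the variational GNE
$\bx^*$ is unique, and the choice $\by=(\bx+\bx^*)/2$ gives
\begin{equation}\label{eq_gapdist}
\Gap(\bx)\ge\tfrac\mu4\|\bx-\bx^*\|^2\qquad(\bx\in X).
\end{equation}

\section{Distributed GNE computation algorithms}\label{sec_alg}

\subsection{Communication graph and algorithm variables}

The players communicate over a connected undirected graph. They know the constants
in Assumptions~\ref{as1} and~\ref{as2}, and they share random bits. Outside the
subgames, the only joint operation is to add one vector of $\R^m$ per player. This
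is done on a spanning tree. Each player sends to each tree neighbour its own vector
plus the latest messages from its other tree neighbours. After as many rounds as the
diameter of the tree, every player knows the sum, so all hold the same multiplier.

Fix $\sigma>0$ with $2\rho\le\sigma\le2G/D$, and put $E=6\kappa G/\sigma\ge3D$. For
a center $\bc\in\Omega$, let $T(\bc)$ be the unique zero of
$\bx\mapsto\partial F(\bx)+\sigma(\bx-\bc)+N_X(\bx)$.

\subsection{Staged PPPA for the proximal equilibrium}

The first algorithm approximates $T(\bc)$. Each stage is the primal-dual PPPA of
\cite{cp,hy}, used for games in \cite{yp}.

\begin{alg}\label{alg_in}
Given $\bc\in\Omega$, set $\by_0=\bc$. In stage $j=1,2,\dots$, put $R=2^j\sigma$,
$\nu=4^{-j}E/200$, $\bx_0=\by_{j-1}$ and $\lambda_0=0$. For
$l=0,\dots,16\cdot2^j-1$, perform two steps.

{\bf Step 1--update of $\bx_l$}: The players compute $\bx_{l+1}\in\Omega$ within
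distance $\nu$ of the Nash equilibrium of the subgame on $\Omega$ with objectives
\[
f_i(x_i,\bx_{-i})+\tfrac\sigma2\|x_i-c_i\|^2+\tfrac R2\|x_i-x_{i,l}\|^2
+\lambda_l^TA_ix_i .
\]

{\bf Step 2--update of $\lambda_l$}:
\[
\lambda_{l+1}=P_{\mathcal C}\Big[\lambda_l+\frac R{4a^2}
\sum_i\big(A_i(2x_{i,l+1}-x_{i,l})-b_i\big)\Big].
\]
The summands may be rounded, with total error at most $a\nu$.

The stage output $\by_j$ is the mean of $\bx_1,\dots,\bx_{16\cdot2^j}$.
\end{alg}

The subgames are strongly monotone and have no coupling constraints. As in
\cite{yp}, the choice of their solver is left open.

\subsection{Randomized proximal point algorithm}

\begin{alg}\label{alg_out}
One iteration takes $\bc_t\in\Omega$ and tolerances $0<s'\le s\le D$. Let $j_0$ be
the least integer with $2^{-j_0}E\le s/7$, and $j_1$ the least integer $\ge j_0$
with $2^{-j_1}E\le s'$.

{\bf Step 1}: Draw $J=j_0+r$ with probability $3^{-r}$ for $1\le r\le j_1-j_0$, and
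$J=j_0$ otherwise.

{\bf Step 2}: Run $J$ stages of Algorithm~\ref{alg_in} with center $\bc_t$. The
subgame solver and the rounding do not depend on $J$.

{\bf Step 3}: Put $\xi_t=\by_{j_0}$ if $J=j_0$, and
$\xi_t=\by_{j_0}+3^{J-j_0}(\by_J-\by_{J-1})$ otherwise. Set
$\bc_{t+1}=P_\Omega(\xi_t)$.
\end{alg}

Step 3 is local, because $\Omega$ is a product.

\section{Convergence analysis}\label{sec_conv}

Assumptions~\ref{as1} and~\ref{as2} hold throughout this section. No other property
of the operator $\partial F$ is used.

\begin{lem}\label{lem_in}
Algorithm~\ref{alg_in} satisfies $\|\by_j-T(\bc)\|\le2^{-j}E$ for all $j\ge0$.
\end{lem}

{\bf Proof:} Let $\hat\bx=T(\bc)$. There is
$u\in\partial F(\hat\bx)+\sigma(\hat\bx-\bc)$ such that $\hat\bx$ minimizes
$\ip u\cdot$ on $X$, and $\|u\|\le3G$. By Assumption~\ref{as2}, $\hat\bx$ also
minimizes over $\Omega$ the function
\[
\ip u\bx+\tfrac{3\kappa G}a\|P_{\mathcal C}(A\bx-b)\|
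=\ip u\bx+\max_{\lambda\in\mathcal C,\ \|\lambda\|\le3\kappa G/a}\ip\lambda{A\bx-b}.
\]
Hence some maximizer $\hat\lambda$ at $\hat\bx$ satisfies
$0\in u+A^T\hat\lambda+N_\Omega(\hat\bx)$ and $\ip{\hat\lambda}{A\hat\bx-b}=0$.
So $\hat\varpi=(\hat\bx,\hat\lambda)$ is a zero of
\[
\mathfrak M(\bx,\lambda)=\begin{pmatrix}
\partial F(\bx)+\sigma(\bx-\bc)+A^T\lambda+N_\Omega(\bx)\\
b-A\bx+N_{\mathcal C}(\lambda)\end{pmatrix}.
\]
This operator is monotone, with modulus $\sigma-\rho\ge\sigma/2$ in $\bx$. Without
errors, Steps 1 and 2 form the PPPA step for $\mathfrak M$ with
\[
\Phi=\begin{pmatrix}RI&-A^T\\-A&(4a^2/R)I\end{pmatrix},\qquad
\tfrac34\|\bx\|^2\le\|(\bx,\lambda)\|^2_{\Phi/R}
\le\big(\|\bx\|+\tfrac{2a}R\|\lambda\|\big)^2 ,
\]
and $\Phi$ is positive definite.

The claim holds for $j=0$ because $D\le E$. Assume it for $j-1$, and put
$n=16R/\sigma$. Let $\bx'_1,\dots,\bx'_n$ be the error-free iterates of stage $j$.
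Since $2a\|\hat\lambda\|/R\le2^{-j}E$, summing \eqref{eq_fejer} gives
\[
\sigma\sum_{l=1}^n\|\bx'_l-\hat\bx\|^2\le R\,(3\cdot2^{-j}E)^2 .
\]
Their mean is therefore within $\frac342^{-j}E$ of $\hat\bx$.

One inexact step differs from an exact step by at most $\nu$ in $\bx$ and
$3R\nu/(4a)$ in $\lambda$, hence by at most $\frac52\nu$ in $\|\cdot\|_{\Phi/R}$.
Nonexpansiveness gives $\|\bx_l-\bx_l'\|\le3n\nu\le\frac142^{-j}E$, which completes
the induction. \hfill$\Box$

\begin{lem}\label{lem_ml}
Conditionally on the past, an iteration of Algorithm~\ref{alg_out} satisfies
$\|\E\xi_t-T(\bc_t)\|\le s'$ and $\E\|\xi_t-T(\bc_t)\|^2\le s^2$. It solves
$O(E/s)$ subgames in expectation.
\end{lem}

{\bf Proof:} Condition also on the sequence $(\by_j)$, which is independent of $J$.
The expectation of $\xi_t$ telescopes to $\by_{j_1}$, which gives the first claim.
Lemma~\ref{lem_in} gives $\|\by_j-\by_{j-1}\|\le3\cdot2^{-j}E$, so
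\[
\E\|\xi_t-\by_{j_0}\|^2\le9(s/7)^2\sum_{r\ge1}(3/4)^r=27(s/7)^2 .
\]
The second claim follows from $1+\sqrt{27}<7$. Finally, $J$ stages contain at most
$32\cdot2^J$ subgames, and $\E2^J\le3\cdot2^{j_0}\le42E/s$. \hfill$\Box$

The expected cost does not depend on the bias $s'$. This is the source of the gain.

\begin{thm}\label{thm_upper}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold, and let $\bc_0\in\Omega$.

(i) Let $0<\varepsilon\le GD$. Run $K=\lceil12GD/\varepsilon\rceil$ iterations of
Algorithm~\ref{alg_out} with $\sigma=2G/D$, $s=D/\sqrt K$ and $s'=D/K$. Then
$\bx=P_\Omega(\frac1K\sum_{t<K}\xi_t)$ satisfies $\E\,\Err(\bx)\le\varepsilon$. The
expected number of subgames, and of multiplier updates, is
\[
O\big(\kappa\,(GD/\varepsilon)^{3/2}\big).
\]

(ii) Let $\mu>0$ and $0<\delta<D$. Put $\sigma=2\max\{\rho,\mu\}$ and
$\gamma=\mu/(\sigma+\mu)$. For $d=D/2,D/4,\dots$, up to the first $d\le\delta$, run
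$\lceil3/\gamma\rceil$ iterations with $s=d\sqrt\gamma/2$ and $s'=d\gamma/2$. The
last center satisfies $\E\|\bc-\bx^*\|^2\le\delta^2$. The expected number of
subgames, and of multiplier updates, is
\[
O\Big(\kappa\,\frac G{\mu\delta}\sqrt{1+\frac\rho\mu}\Big).
\]
\end{thm}

{\bf Proof:} Put $\hat\bx_t=T(\bc_t)\in X$ and $\be_t=\xi_t-\hat\bx_t$.

(i) Let $\by\in X$ and $g\in\partial F(\by)$. Monotonicity on $X$ gives
\[
\ip g{\hat\bx_t-\by}\le\sigma\ip{\bc_t-\hat\bx_t}{\hat\bx_t-\by}
\le\tfrac\sigma2\big(\|\bc_t-\by\|^2-\|\hat\bx_t-\by\|^2\big).
\]
Also $\|\bc_{t+1}-\by\|^2\le\|\hat\bx_t-\by\|^2+2\ip{\be_t}{\hat\bx_t-\by}
+\|\be_t\|^2$. Sum over $t$ and take the supremum over $\by$ and $g$. For
$\bar\bx=\frac1K\sum_t\hat\bx_t\in X$ we obtain
\[
\Gap(\bar\bx)\le\frac\sigma{2K}\Big(D^2+2\sum_t\ip{\be_t}{\hat\bx_t-\bc_0}
+2D\Big\|\sum_t\be_t\Big\|+\sum_t\|\be_t\|^2\Big).
\]
Split $\be_t$ into its conditional mean and a martingale difference.
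Lemma~\ref{lem_ml} gives
\[
\E\sum_t\ip{\be_t}{\hat\bx_t-\bc_0}\le D^2,\qquad
\E\Big\|\sum_t\be_t\Big\|\le Ks'+\sqrt Ks=2D,\qquad
\E\sum_t\|\be_t\|^2\le D^2 .
\]
Thus $\E\,\Gap(\bar\bx)\le8GD/K$ and $\E\|\bx-\bar\bx\|\le2D/K$. Since
$\Err(\bx)\le\Gap(\bar\bx)+2G\|\bx-\bar\bx\|$, we get $\E\,\Err(\bx)\le12GD/K$. The
expected cost is $O(KE/s)=O(\kappa K^{3/2})$.

(ii) Strong monotonicity on $X$ gives
$\sigma\ip{\bc_t-\hat\bx_t}{\hat\bx_t-\bx^*}\ge\mu\|\hat\bx_t-\bx^*\|^2$. Hence
$\|\hat\bx_t-\bx^*\|\le(1-\gamma)\|\bc_t-\bx^*\|$. Conditionally on the past,
\[
\E\|\bc_{t+1}-\bx^*\|^2\le\big((1-\gamma)\|\bc_t-\bx^*\|+s'\big)^2+s^2
\le(1-\gamma)\|\bc_t-\bx^*\|^2+\gamma d^2/2 .
\]
So $\lceil3/\gamma\rceil$ iterations reduce a mean square error of at most $4d^2$ to
at most $(4e^{-3}+\frac12)d^2\le d^2$. Their expected cost is
$O(E\gamma^{-3/2}/d)$. Summing this geometric series over $d$ proves the claim.
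\hfill$\Box$

\begin{rem}
Taking $\xi_t=\by_{j_1}$ in every iteration gives a deterministic method. The same
proof then gives the count $O(\kappa(GD/\varepsilon)^2)$ in (i).
\end{rem}

\section{Optimality analysis}\label{sec_low}

A {\it two-group game} has $2n$ players, each choosing a number in the same publicly
known interval. Group $i\in\{1,2\}$ controls $\bx^i\in\R^n$, and its objectives
depend only on $\bx^i$. The only coupling is the constraint $\bx^1=\bx^2$.
Assumption~\ref{as2} holds with $a=\sqrt2$ and $\kappa=1$.

In a {\it $B$-bit protocol}, each group knows its own objective functions completely
and has unlimited computing power. The groups share random bits. In one
{\it exchange} they simultaneously send each other $B$ bits. At the end, each group
outputs its own decisions. Some limit on the messages is necessary, since one real
number could encode all the data.

In a two-group game every subgame splits into one problem per group. Each pass
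through Steps 1 and 2 of Algorithm~\ref{alg_in} is therefore one exchange. After
rounding, it needs only logarithmically many bits per player.

\begin{thm}\label{thm_lower}
There is an absolute constant $c>0$ with the following property. Let $G,D>0$,
$0\le\rho\le G/D$ and $B\ge1$.

(i) Let $\mu=0$ and $0<\varepsilon\le cGD$. For a suitable $n$, every $B$-bit
protocol that attains $\Err\le\varepsilon$ with probability at least $1/2$, on every
two-group game satisfying Assumption~\ref{as1}, needs in the worst case at least
\[
c\,\frac{GD}\varepsilon\sqrt{1+\frac{\rho D^2}\varepsilon}
\]
exchanges. For $\rho=G/D$ this is at least $c\,(GD/\varepsilon)^{3/2}$.

(ii) Let $0<\mu\le G/D$ and $0<\delta\le cD$. The same statement holds for the
criterion $\|\bx-\bx^*\|\le\delta$, with the lower bound
\[
c\,\frac G{\mu\delta}\sqrt{1+\frac\rho\mu}.
\]

In both cases $n$ is at most polynomial in the lower bound and in $\ln(2B)$.
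\end{thm}

In particular, $B$ may exceed any fixed power of $n$. By Markov's inequality,
applied to the error and to the cost, Theorem~\ref{thm_upper} gives protocols that
match (i) for $\rho=G/D$, and (ii) for all its parameters, up to absolute constants.

The hard games are indexed by pointers on a tree. Take the complete $q$-ary tree of
depth $k$ with root $o$. Each non-leaf vertex $v$ has a {\it pointer} $\pi(v)$ to one
of its children. Group $i$ {\it owns} the non-leaf vertices whose depth is congruent
to $i$ modulo $2$, and knows their pointers. Let $v_0=o$ and $v_{j+1}=\pi(v_j)$. The
next two lemmas are proved in the Appendix.

\begin{lem}\label{lem_hard}
There are absolute constants $C_0,\beta_0$ with the following property. Let
$\beta\ge\beta_0$, $q\ge2$, and let $k$ be even with $4\le k\le\beta^3$. Put
$\mu_0=1/(8k)$. There are an integer $n$, at most polynomial in $\beta$, $k$ and
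$\ln q$, a cube $\mathcal Q\subset\R^n$ of diameter $2\sqrt k$, and continuous maps
$F^1,F^2:\R^n\to\R^n$, where $F^i$ depends only on the pointers of group $i$, such
that:

(a) $\|F^i\|\le C_0\sqrt\beta$ on $\mathcal Q$, the map $F^i+(C_0/\beta-\mu_0)\Id$ is
monotone, and each component $F^i_j(w)$ is nondecreasing in $w_j$;

(b) $F^1+F^2$ is $2\mu_0$-strongly monotone;

(c) if two choices of pointers have different $v_{k/2}$, the corresponding zeros of
$F^1+F^2+N_{\mathcal Q}$ are more than $\sqrt k/5$ apart.
\end{lem}

\begin{lem}\label{lem_ptr}
Let $k\ge4$ be even and $q=\lceil Ck^3B\rceil^2$, with $C$ large enough. Let the
pointers be independent and uniform. After at most $k/2-2$ exchanges of $B$ bits,
group $1$ names $v_{k/2}$ correctly with probability less than $1/2$.
\end{lem}

{\bf Proof of Theorem~\ref{thm_lower}:} (ii) Put $Y=G/(\mu\delta)$ and
$V=1+\rho/\mu$. Then $Y\ge1/c$ and $V\le Y$. Let $\beta=Y/\sqrt V\ge\sqrt Y$, and let
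$k$ be the largest even integer not above $c_0Y\sqrt V$, where $c_0\le1$ is a small
absolute constant. For $c$ small enough, $\beta\ge\beta_0$ and $4\le k\le\beta^3$.
Take $q$ from Lemma~\ref{lem_ptr} and $F^1,F^2$ from Lemma~\ref{lem_hard}.

Let $\bx^i\in\mathcal Q$, and give player $j$ of group $i$ the objective
$\int_0^{x^i_j}F^i_j(t,\bx^i_{-j})\,dt$. By (a) it is convex in $x_j^i$. The
pseudo-gradient is $(F^1(\bx^1),F^2(\bx^2))$, and by (b) it is $\mu_0$-strongly
monotone on $X$. Rescale lengths so that $\sqrt k/10$ becomes $\delta$, and
objectives so that $\mu_0$ becomes $\mu$. The diameter becomes at most
$30\delta\le D$. For $c_0$ small enough, the norm bound and the hypomonotonicity
constant become at most
\[
C\sqrt{\beta k}\,\mu\delta\le C\sqrt{c_0}\,G\le G,\qquad
\mu\max\{8C_0k/\beta-1,\,0\}\le\mu(V-1)=\rho .
\]
So Assumption~\ref{as1} holds.

By (c), an output within $\delta$ of the equilibrium lets group $1$ determine
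$v_{k/2}$ from its own decisions. By Lemma~\ref{lem_ptr}, more than $k/2-2$ exchanges
are needed. This proves (ii).

(i) Let $c'$ be the constant obtained in (ii). Put $\delta=c'D$ and
$\mu=16\varepsilon/\delta^2$. If $\varepsilon/(GD)$ is small enough, then $\mu\le G/D$
and $\varepsilon/G\le\delta/2$. The games of (ii) are monotone on $X$, and for them
\eqref{eq_gapdist} shows that $\Err(\bx)\le\varepsilon$ implies
$\|\bx-\bx^*\|\le\delta$. Now apply (ii) and decrease $c$. \hfill$\Box$

\section{Applications}\label{sec_app}

\subsection{Task allocation game}

In the task allocation game of \cite{yp}, the objectives have the form
$f_i=l_i(x_i)-p(A\bx)^TA_ix_i$ and the constraint is $A\bx=b$. Here $l_i$ is convex,
and each price $p_j$ is a smooth nonincreasing function of $[A\bx]_j$. On $X$,
\[
\partial_if_i=\partial l_i(x_i)-A_i^Tp(b)-A_i^Tp'(b)A_ix_i ,
\]
where $p'(b)$ is diagonal and nonpositive. So the game is monotone on $X$. It is
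hypomonotone on $\Omega$ because the price terms are smooth, and the local sets are
boxes. Theorem~\ref{thm_upper} thus applies to every feasible instance, with no
numerical test of monotonicity.

\subsection{Network games with non-Lipschitz pairwise interactions}

Theorem~\ref{thm_upper} also helps for games that are monotone everywhere, because
splitting them along the edges produces games that are monotone only on a consensus
set. Consider a connected graph with $N\ge2$ nodes and maximum degree $d$. Let
$X=\Omega=[0,1]^N$ and $f_i=\sum_{j\sim i}f_{ij}(x_i,x_j)$, and write
$F_{ij}=\partial f_{ij}/\partial x_i$.

\begin{thm}\label{thm_pair}
Suppose that the pseudo-gradient is monotone, each $F_{ij}$ is continuous with
$|F_{ij}|\le1$, and each $\bar F_{ij}(t)=\int_0^1F_{ij}(t,u)\,du$ is $2$-Lipschitz.
For $0<\varepsilon<1$, players with shared random bits can compute $\bx$ with
$\E\,\Gap(\bx)\le\varepsilon N$ in an expected number
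$O(d^3\varepsilon^{-3/2}\ln(2d/\varepsilon))$ of rounds. In a round, player $i$
evaluates each $F_{ij}$ at most once and sends the value to $j$.
\end{thm}

The condition on $\bar F_{ij}$ is automatic when $F_{ij}$ is a function of
$x_i-x_j$, however irregular. The standard bound for the subgradient method is
$O(d^2\varepsilon^{-2})$ rounds.

{\bf Proof:} Give player $i$ a copy $x_{ij}\in[0,1]$ for each neighbour $j$, and
consider the operator with components $F_{ij}(x_{ij},x_{ji})$. Require the copies of
each player to agree, taking for $A$ the orthogonal projector whose kernel is this
consensus subspace. Then $a=\kappa=1$. On the feasible set the lifted operator is
monotone, and its gap function is that of the original game.

Fix an edge $\{i,j\}$. Apply monotonicity of the original game to two profiles that
differ only in $x_i$ and $x_j$, and average over the other decisions. This shows that
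\[
(x_i,x_j)\mapsto\Big(F_{ij}(x_i,x_j)+\sum_{l\sim i,\,l\ne j}\bar F_{il}(x_i),\
F_{ji}(x_j,x_i)+\sum_{l\sim j,\,l\ne i}\bar F_{jl}(x_j)\Big)
\]
is monotone. So the lifted operator satisfies Assumption~\ref{as1} with $\rho=2d$,
$D=\sqrt{dN}$ and $G=2dD$. Theorem~\ref{thm_upper}(i), with accuracy
$\varepsilon N$, needs $O(d^3\varepsilon^{-3/2})$ subgames. The multiplier updates
and the final projection onto the consensus set are internal to each player.

Each subgame splits into one strongly monotone problem on $[0,1]^2$ per edge, with
modulus at least $1$. It suffices to solve each within $\nu/\sqrt{dN}$. The inverse
of this tolerance, the weights $R$, the stage lengths, and hence the entries of the
multipliers, are polynomial in $d/\varepsilon$. For a monotone operator bounded by
$L$ on the square, the ellipsoid method with accuracy certificates attains gap
$\zeta$ after $O(\ln(2+L/\zeta))$ evaluations \cite{nor}. Both endpoints of the edge
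run it, exchanging their values. By \eqref{eq_gapdist}, $O(\ln(2d/\varepsilon))$
rounds per subgame suffice. \hfill$\Box$

\section{Conclusions}\label{sec_con}

For bounded hypomonotone games that are monotone on the feasible set, with a fixed
error-bound constant and many players, the worst-case number of coordination steps
is of order $\varepsilon^{-3/2}$. A randomly stopped PPPA inside a proximal point
loop attains it.

Several questions remain open. We do not know whether a deterministic method can
achieve the same number of subgames, or whether the dependence on $\kappa$ is
optimal. The lower bound does not cover games with few players, potential games, or
games with an accuracy-independent Lipschitz constant, and these may be easier. It
would also be useful to remove the averaging condition in Theorem~\ref{thm_pair}.

\section*{Appendix}

We prove Lemma~\ref{lem_hard} in three steps. We first define operators on flows in
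the tree. We then transfer them to a space whose dimension is polylogarithmic in
$q$. Finally, we locate the equilibrium.

\subsection*{A. Operators on flows}

Let $\mathcal V$ be the vertex set. For a probability vector $p$ on $\mathcal V$,
let $z_v$ be the mass of the subtree rooted at $v$. We call $z=z(p)$ a {\it flow}.
Then $z_o=1$, each $z_v$ is at least the sum of $z_u$ over the children $u$ of $v$,
and each level sums to at most $1$. The root coordinate is omitted from all vectors.
We write $e_v$ for the unit vectors, with $e_o=0$. A dot denotes the right derivative
along a smooth curve of flows with $p>0$. In particular $\dot z_o=0$.

Fix a group $i$ and drop the index. A vertex is {\it good} if the path from the root
to it follows the pointer at every vertex owned by the group, and {\it bad}
otherwise. Descendants of bad vertices are bad. Let $\mathcal U$ be the set of good
vertices owned by the group. Let $\mathcal B$ be the set of bad vertices whose depth
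is not congruent to $i$ modulo $2$. Put
\[
r_v=z_{\pi(v)}\ \ (v\in\mathcal U),\qquad
r_v=\max_{u\text{ child of }v}z_u\ \ (v\notin\mathcal U),\qquad \ell_v=z_v-r_v ,
\]
with $r_v=0$ at leaves. Every non-leaf $v$ has a child $h(v)$ with $r_v=z_{h(v)}$ and
$\dot r_v=\dot z_{h(v)}$, where $h=\pi$ on $\mathcal U$. The map $h$ is injective.

Set $\alpha=1/24$, $\tau=\beta^{-6}$ and $\theta=\beta^{-1/4}$. Choose
$\beta_0\ge3$ so that $\theta\ln^2(1+\beta/\theta)\le1/4$ for $\beta\ge\beta_0$. Let
\[
\psi(t)=\sqrt\tau\,(\sqrt{t+\tau}-\sqrt\tau),\qquad
\phi(t)=\min\big\{\theta\ln(1+\beta t/\theta),\ \max\{1-2t,0\}\big\}.
\]
With a cutoff parameter $\chi\in(0,1]$, define
\begin{align*}
L&=-\sum_{v\in\mathcal U}\ell_ve_{\pi(v)}+\sum_{v\in\mathcal B}\ell_ve_v,&
Q&=\sum_v(z_v^{1+\alpha}-r_v^{1+\alpha})e_v,\\
S^f&=\sum_{v\in\mathcal U}\ln(1+\chi\beta\ell_v)(e_v-e_{\pi(v)}),&
S^b&=\sum_{v\in\mathcal B}z_v\phi(\ell_v/z_v)(e_v-e_{h(v)}),\\
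H&=\chi\big(L+\tfrac18Q+S^b\big)+200S^f,&
M&=\sum_{v\text{ bad}}\big(\ell_v+Q_v+\psi(z_v)\big)e_v .
\end{align*}
A term of $S^b$ is zero unless $r_v>z_v/2$, and then $h(v)$ is unique. So all these
maps are continuous.

The maps $L$ of the two groups together push the flow along the pointer path. Their
sum is monotone, but neither is monotone alone. The springs $S^f$ and $S^b$, with the
damping $Q$ and $M$, reduce the defect of each group to order $1/\beta$ while using
forces of order only $\sqrt\beta$.

For a map $H(z,\chi)$, let $\dot H$ be its derivative at fixed $\chi$, and put
$H'=\chi\,\partial H/\partial\chi$. Call $H$ {\it $s$-admissible with dissipation}
$\mathcal D=\mathcal D(z,\dot z,\chi)\ge0$ if
\begin{gather}
\|H\|^2\le Cs,\qquad\|H'\|^2\le C\chi s,\qquad\|\dot H\|^2\le C\chi s\mathcal D,
\qquad\ip{H'}{\dot z}^2\le C\mathcal D,\label{eq_adm1}\\
\|H\|_1+\|H'\|_1\le C\chi sk,\qquad\|\dot H\|_1\le C\chi s\|\dot z\|_1,\qquad
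\|\dot H\|\le C\chi s\|\dot z\|.\label{eq_adm2}
\end{gather}

\begin{lem}\label{lem_tree}
(a) $\ip{\dot L^1+\dot L^2}{\dot z}\ge0$.

(b) For each group there is $W_M\ge0$ such that $\ip{\dot M}{\dot z}\ge W_M/2$ and
$\chi M$ is $1$-admissible with dissipation $\chi W_M$.

(c) $H$ is $\beta$-admissible with a dissipation $\mathcal D$ such that
\begin{equation}\label{eq_key}
\ip{\dot H}{\dot z}\ge\tfrac1{32}\mathcal D-C\chi\sqrt\beta\,W_M
+\max\Big\{\chi\ip{\dot L}{\dot z},\ -\frac C\beta\|\dot z\|^2\Big\}.
\end{equation}
\end{lem}

{\bf Proof:} (a) Each non-root coordinate $u$ receives exactly one term of
$L^1+L^2$, from the group that owns its parent. The derivative of that term is
$\dot z_u-\dot z_{\iota(u)}$. Here $\iota(u)$ is the parent of $u$ if $u$ is good for
that group, and $h(u)$ if it is bad. For a bad leaf the second term is absent.

The map $\iota$ is injective. Indeed, an owned vertex has at most one good child.
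Moreover, if the parent of a good $u$ were $h(u')$ for a bad $u'$, then $u'$ would be
the grandparent of $u$. It would be treated by the same group, and so would be good.
The claim now follows from the Cauchy--Schwarz inequality.

{\it Basic sums.} Put $\omega_v=z_v^\alpha-r_v^\alpha$, so that
$\alpha\ell_vz_v^{\alpha-1}\le\omega_v\le\ell_vz_v^{\alpha-1}$. For
$v\in\mathcal U$, $\ell_v$ is the mass in the subtree of $v$ outside the subtree of
$\pi(v)$. These sets are disjoint, so $\sum_{\mathcal U}\ell_v\le1$. For
$v\notin\mathcal U$,
\[
z_v\omega_v\le z_v^{1+\alpha}-\sum_{u\text{ child of }v}z_u^{1+\alpha}.
\]
The right-hand side is nonnegative for every $v$, and its sum over $\mathcal V$ is
$1$. Hence $\sum_vz_v\omega_v\le2$ and $\sum_vz_v^\alpha\ell_v\le2/\alpha$. It
follows that
\begin{equation}\label{eq_sums}
\sum_v\ell_v^2\le\sum_vz_v\ell_v\le C,\qquad\sum_v\ell_v^2/\omega_v\le C,\qquad
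\Big(\sum_{v\in I}\ell_v|\dot z_v|\Big)^2\le C\sum_{v\in I}\omega_v\dot z_v^2
\quad(I\subset\mathcal V).
\end{equation}

The bounds \eqref{eq_adm2} hold for $\chi M$ with $s=1$ and for $H$ with $s=\beta$.
Indeed, the coefficient attached to $v$, and its image under $\chi\partial_\chi$,
are at most $C\chi sz_v$. Its derivative is at most
$C\chi s(|\dot z_v|+|\dot r_v|)$. It acts only on the coordinates $v$ and $h(v)$, and
$h$ is injective.

(b) For $v\ne o$ we have $0\le Q_v\le2\ell_v$,
$\dot Q_v=(1+\alpha)(\omega_v\dot z_v+r_v^\alpha\dot\ell_v)$, and
\begin{align*}
2\dot z_v(\omega_v\dot z_v+r_v^\alpha\dot\ell_v)
&=\omega_v\dot z_v^2+r_v^\alpha\dot\ell_v^2
+(z_v^\alpha\dot z_v^2-r_v^\alpha\dot r_v^2),\\
2\dot z_v\dot\ell_v&=\dot\ell_v^2+(\dot z_v^2-\dot r_v^2).
\end{align*}
Since $h$ is injective, the last brackets have a nonnegative sum over any set of
non-root vertices that is closed under taking children. Put
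\[
W_Q=\sum_{v\ne o}(\omega_v\dot z_v^2+r_v^\alpha\dot\ell_v^2),\qquad
W_M=\sum_{v\text{ bad}}\big(\dot\ell_v^2+(\omega_v+\psi'(z_v))\dot z_v^2\big).
\]
Then $\ip{\dot Q}{\dot z}\ge W_Q/2$ and $\ip{\dot M}{\dot z}\ge W_M/2$.

On $[0,1]$ we have $0<\psi'\le1/2$ and $\psi(t)^2/\psi'(t)\le2\sqrt\tau\,t$. Since
$k\le\beta^3$, this gives $\sum_{v\ne o}\psi(z_v)^2/\psi'(z_v)\le2$. Together with
\eqref{eq_sums} and the Cauchy--Schwarz inequality, we obtain
\[
\|Q\|+\|M\|\le C,\qquad\|\dot Q\|^2+\ip Q{\dot z}^2\le CW_Q,\qquad
\|\dot M\|^2+\ip M{\dot z}^2\le CW_M .
\]
This proves (b).

(c) {\it Forward springs.} For $v\in\mathcal U$ put
$\beta_v=(\ell_v+1/(\chi\beta))^{-1}\le\chi\beta$, and let
$W_f=\sum_{\mathcal U}\beta_v\dot\ell_v^2=\ip{\dot S^f}{\dot z}$. The coefficients
of $(S^f)'$ are $\beta_v\ell_v\le\min\{1,\chi\beta\ell_v\}$. Using
$\ln^2(1+t)\le t$ and $\sum_{\mathcal U}\ell_v\le1$, we get
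\[
\|S^f\|^2\le2\beta,\qquad\|(S^f)'\|^2\le2\chi\beta,\qquad
\|\dot S^f\|^2\le2\chi\beta W_f,\qquad\ip{(S^f)'}{\dot z}^2\le W_f .
\]

{\it Backward springs.} For $v\in\mathcal B$ put $t_v=\ell_v/z_v$ and
$\beta_v=(t_v/\theta+1/\beta)^{-1}\le\beta$, and let
$W_b=\sum_{\mathcal B}\beta_v\dot\ell_v^2$. If $z_v\ge\tau$, then
$\omega_v\ge\alpha t_v\beta^{-1/4}$. If $z_v<\tau$, then $\psi'(z_v)\ge\alpha$. In
both cases
\begin{equation}\label{eq_damp}
t_v/\theta\le\alpha^{-1}\sqrt\beta\,(\omega_v+\psi'(z_v)).
\end{equation}
The coefficient $y_v=z_v\phi(t_v)$ has derivative
$\dot y_v=\phi'\dot\ell_v+(\phi-t_v\phi')\dot z_v$, where $\phi'$ is a one-sided
derivative at $t_v$. If $t_v<3/8$, the logarithmic branch is active. Then
$\phi'=\beta_v$ and $0\le\phi-t_v\phi'\le\phi\le\min\{1,\beta t_v\}$. If
$t_v\ge3/8$, then $|\phi'|\le2$, $\beta_v\le1$ and $\beta t_v\ge1$. So in all cases
\[
|\phi'-\beta_v|\le3,\qquad
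(\phi-t_v\phi')^2\le9\min\{1,\beta t_v\}\le18\beta_vt_v/\theta .
\]
Hence $\dot y_v\dot\ell_v\ge\frac12\beta_v\dot\ell_v^2-3\dot\ell_v^2
-9(t_v/\theta)\dot z_v^2$. With \eqref{eq_damp}, these estimates give
\[
\ip{\dot S^b}{\dot z}\ge\tfrac12W_b-C\sqrt\beta\,W_M,\qquad
\|\dot S^b\|^2\le C\beta(W_b+\sqrt\beta\,W_M).
\]
Moreover $\phi(t_v)^2\le\min\{\theta/4,\beta t_v\}$, so
$y_v^2\le\beta z_v\ell_v$ and $y_v^2/\beta_v\le2z_v\ell_v$. By \eqref{eq_sums},
$\|S^b\|^2\le C\beta$ and $\ip{S^b}{\dot z}^2\le CW_b$.

{\it The whole map.} Put $\mathcal D=W_f+\chi(W_Q+W_b+\sqrt\beta\,W_M)$. On
$\mathcal U$ we have $\beta_v\ge\chi/(\ell_v+1/\beta)\ge\chi/2$, so
$\chi\|\dot L\|^2\le2\mathcal D$. By \eqref{eq_sums}, $\|L\|\le C$. Writing
$\dot z_{\pi(v)}=\dot z_v-\dot\ell_v$, we also get
$\chi\ip L{\dot z}^2\le C\chi(W_Q+\|\dot L\|^2)\le C\mathcal D$. With the estimates
above this proves \eqref{eq_adm1} for $H$, and
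\begin{equation}\label{eq_first}
\ip{\dot H}{\dot z}\ge\chi\ip{\dot L}{\dot z}+\tfrac1{16}\mathcal D+199W_f
-C\chi\sqrt\beta\,W_M .
\end{equation}
This gives the first alternative in \eqref{eq_key}.

For the second, note that
$\ip{\dot L}{\dot z}\ge-\sum_{\mathcal U\cup\mathcal B}|\dot\ell_v\dot z_v|$.
Young's inequality gives
\begin{align*}
\chi|\dot\ell_v\dot z_v|&\le192\beta_v\dot\ell_v^2
+\tfrac{\chi\alpha}{32}(\ell_v+1/\beta)\dot z_v^2&&(v\in\mathcal U),\\
|\dot\ell_v\dot z_v|&\le\tfrac1{32}\beta_v\dot\ell_v^2
+8(t_v/\theta+1/\beta)\dot z_v^2&&(v\in\mathcal B).
\end{align*}
Using $\alpha\ell_v\le\omega_v$ and \eqref{eq_damp}, we conclude that
\[
\chi\ip{\dot L}{\dot z}\ge-\tfrac1{32}\mathcal D-192W_f-C\chi\sqrt\beta\,W_M
-\frac C\beta\|\dot z\|^2 .
\]
Insert this in \eqref{eq_first}. \hfill$\Box$

\subsection*{B. Transfer to a low-dimensional space}

Put $\Gamma=\ln(e|\mathcal V|)$, $\vartheta=c_1/(\beta^2k\Gamma^2)$,
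$\eta=\vartheta/k^2$, $n_0=\lceil8\Gamma/\eta^2\rceil$ and $n=kn_0$. The absolute
constant $c_1\le1/2$ is chosen last, and the constants $C$ do not depend on it.

Split $\R^n$ into $k$ blocks of size $n_0$, one for each positive depth. Assign to
each $v\ne o$ a vector supported on the block of its depth, with entries
$\pm n_0^{-1/2}$ there. By Hoeffding's inequality and a union bound, the signs can be
fixed so that distinct vectors have inner product at most $\eta$ in absolute value.
The matrix $U$ with these columns satisfies
\begin{equation}\label{eq_coh}
|\ip{Uy}{Uy'}-\ip y{y'}|\le\eta\|y\|_1\|y'\|_1 .
\end{equation}
For $w\in\R^n$ let
\[
\Psi(w)=\min_p\Big\{\tfrac12\|w-Uz(p)\|^2
+\vartheta\sum_vp_v\ln(|\mathcal V|p_v)\Big\},
\]
the minimum being over probability vectors. The minimizer is unique and positive,
and it is smooth in $w$ by the implicit function theorem. Write $z=z(w)$ for its flow
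and $g=w-Uz=\nabla\Psi$. The entropy term lies in $[0,\vartheta\Gamma]$, so
$\|g\|^2\le2\Psi$. None of these objects depends on the pointers.

Let $w$ move along a line, so that $\dot w=U\dot z+\dot g$. Optimality means that
$\ip g{Uz(p')}=\vartheta\sum_vp'_v\ln p_v$ whenever $\sum_vp'_v=0$, where $z(\cdot)$
is extended linearly. Take $p'=\dot p$ in this identity and in its derivative:
\[
\ip g{U\dot z}=\vartheta\sum_v\dot p_v\ln p_v,\qquad
\ip{\dot g}{U\dot z}=\vartheta\sum_v\dot p_v^2/p_v=:I .
\]
Since $\|\dot z\|_1\le k\|\dot p\|_1$ and $\|\dot p\|_1^2\le\sum_v\dot p_v^2/p_v$,
\begin{equation}\label{eq_dec}
\ddot\Psi=\|\dot g\|^2+I,\qquad\eta\|\dot z\|_1^2\le I .
\end{equation}
The function $\ln^2$ is concave on $[e,\infty)$, so
$\sum_vp_v\ln^2p_v\le\sum_vp_v\ln^2(e/p_v)\le\Gamma^2$. Applying the
Cauchy--Schwarz inequality to $\dot\Psi=\ip g{\dot g}+\ip g{U\dot z}$ gives
\begin{equation}\label{eq_psi}
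\dot\Psi^2\le(2\Psi+\vartheta\Gamma^2)\ddot\Psi .
\end{equation}
Next put $\Lambda=\|U\dot z\|^2+I=\ip{U\dot z}{\dot w}$. By \eqref{eq_coh} and
\eqref{eq_dec}, $\|\dot z\|^2\le\Lambda$, and clearly
$\Lambda\le\sqrt\Lambda\|\dot w\|$. If $\dot w$ is a coordinate vector, then
$\Lambda\le\|\dot z\|_1/\sqrt{n_0}\le\sqrt{\Lambda/(\eta n_0)}$. Therefore
\begin{equation}\label{eq_speed}
\|\dot z\|\le\|\dot w\|,\qquad\text{and }\ \|\dot z\|^2\le\eta\
\text{ if $\dot w$ is a coordinate vector.}
\end{equation}

For $s\in\{1,\beta\}$ put $\varrho_s=\sqrt{1+2s\Psi}$ and $\chi_s=\varrho_s^{-3}$.
Note that $\chi_\beta\le\chi_1$.

\begin{lem}\label{lem_emb}
Let $H$ be $s$-admissible with dissipation $\mathcal D$, where $s\in\{1,\beta\}$. If
$K_1$ is a large enough absolute constant, then
\[
\widehat H(w)=UH(z(w),\chi_s(w))+K_1\nabla\big(\varrho_s-\tfrac12\ln\varrho_s\big)(w)
\]
satisfies $\|\widehat H\|\le C\sqrt s$ and
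$\ip{\frac d{dt}\widehat H}{\dot w}\ge\ip{\dot H}{\dot z}-\mathcal D/32$, the
right-hand side being evaluated at $\chi=\chi_s$.
\end{lem}

{\bf Proof:} Drop the index $s$. We have $\eta k^2s=\vartheta s\le1$. So
\eqref{eq_coh} and admissibility give $\|UH\|^2\le Cs$ and $\|UH'\|^2\le C\chi s$.
Also $\|\nabla\varrho\|=s\|g\|/\varrho\le\sqrt s$. This proves the norm bound.

Since $s\vartheta\Gamma^2\le1/2$, \eqref{eq_psi} gives
$\ddot\varrho=s\ddot\Psi/\varrho-s^2\dot\Psi^2/\varrho^3\ge\chi s\ddot\Psi/2$. Hence
\[
\frac{d^2}{dt^2}\big(\varrho-\tfrac12\ln\varrho\big)\ge\frac Z4,\qquad
Z:=\chi s\ddot\Psi+(\dot\varrho/\varrho)^2 .
\]
The total derivative of $H(z,\chi)$ is $\dot H-3(\dot\varrho/\varrho)H'$. By
\eqref{eq_adm1}, \eqref{eq_adm2}, \eqref{eq_coh} and \eqref{eq_dec},
\begin{align*}
\ip{U\dot H}{U\dot z}&\ge\ip{\dot H}{\dot z}-CZ,&
|\ip{U\dot H}{\dot g}|&\le C\sqrt{\mathcal DZ}+CZ,\\
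|\ip{UH'}{U\dot z}|&\le C\sqrt{\mathcal D}+C\sqrt Z,&
|\ip{UH'}{\dot g}|&\le C\sqrt Z .
\end{align*}
Since $|\dot\varrho/\varrho|\le\sqrt Z$, we obtain
\[
\ip{\tfrac d{dt}\widehat H}{\dot w}\ge\ip{\dot H}{\dot z}-C\sqrt{\mathcal DZ}
+(K_1/4-C)Z ,
\]
with $C$ independent of $K_1$. Young's inequality finishes the proof. \hfill$\Box$

\subsection*{C. Proof of Lemma~\ref{lem_hard}}

Let $\mathcal Q=[-n_0^{-1/2},n_0^{-1/2}]^n$. Apply Lemma~\ref{lem_emb} to $H^i$ with
$s=\beta$ and to $\chi M^i$ with $s=1$, and call the results $\widehat H^i$ and
$\widehat M^i$. Define
\[
F^i(w)=\widehat H^i(w)+K_2\sqrt\beta\,\widehat M^i(w)+\mu_0w .
\]
It is bounded by $C\sqrt\beta$ on $\mathcal Q$. Lemma~\ref{lem_tree}(b) gives
$\ip{\frac d{dt}\widehat M^i}{\dot w}\ge\chi_1W^i_M/4\ge\chi_\beta W^i_M/4$. So for a
large absolute constant $K_2$, \eqref{eq_key} yields
\[
\ip{\tfrac d{dt}F^i}{\dot w}\ge\mu_0\|\dot w\|^2
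+\max\Big\{\chi_\beta\ip{\dot L^i}{\dot z},\ -\frac C\beta\|\dot z\|^2\Big\}.
\]
A continuous function with nonnegative right derivative is nondecreasing. The second
alternative and \eqref{eq_speed} therefore prove (a), once $c_1$ is so small that
$C\eta/\beta\le\mu_0$. The cutoff $\chi_\beta$ and the flow $z$ are the same for both
groups. So the first alternative and Lemma~\ref{lem_tree}(a) prove (b).

For (c) we construct a flow $z^\circ$ with value $\zeta_j$ at $v_j$ and zero
elsewhere. Put $\zeta_{k+1}=0$ and $y_k=0$, and for $j<k$ put
$y_j=200\ln(1+\beta(\zeta_j-\zeta_{j+1}))$. Consider the equations
\begin{equation}\label{eq_path}
\zeta_{j-1}-\zeta_j+y_{j-1}=y_j
+\tfrac14\big(\zeta_j^{1+\alpha}-\zeta_{j+1}^{1+\alpha}\big)+\frac{\zeta_j}{4k},
\qquad j=k,\dots,1 .
\end{equation}
Given $\zeta_k\in[0,1]$, they determine $\zeta_k\le\zeta_{k-1}\le\dots\le\zeta_0$
successively and continuously. The value $\zeta_k=0$ gives $\zeta_0=0$, and
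$\zeta_k=1$ gives $\zeta_0\ge1$. Choose $\zeta_k$ so that $\zeta_0=1$. Summing
\eqref{eq_path} gives $1-\zeta_k+y_0\le1/2$, so every $\zeta_j$ with $j\le k$ lies in
$[1/2,1]$.

The pointer path is good for both groups. Hence $M^i$ and $S^b$ vanish at $z^\circ$,
and so do all components of $H^i$ off the path. Thus \eqref{eq_path} says exactly
that
\[
H^1(z^\circ,1)+H^2(z^\circ,1)+2\mu_0z^\circ=0 .
\]

Let $w^\circ=Uz^\circ\in\mathcal Q$. At this point $\Psi\le\vartheta\Gamma$.
Therefore
\[
\|g\|^2\le2\vartheta\Gamma,\qquad1-\chi_s\le3s\vartheta\Gamma,\qquad
\|z(w^\circ)-z^\circ\|^2\le\|g\|^2+4\eta k^2\le6\vartheta\Gamma .
\]
An $s$-admissible map changes by at most $Cs\|z-z^\circ\|+C\sqrt s(1-\chi)$ between
$(z,\chi)$ and $(z^\circ,1)$. By \eqref{eq_adm2} and \eqref{eq_coh}, multiplying the
change by $U$ adds at most $Cs\sqrt\vartheta$ to its norm. The gradient term in
Lemma~\ref{lem_emb} has norm at most $Cs\|g\|$. Altogether,
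\[
\|F^1(w^\circ)+F^2(w^\circ)\|\le C\beta\sqrt{\vartheta\Gamma}\le C\sqrt{c_1/k}.
\]
By (b), the zero $w^*$ of $F^1+F^2+N_{\mathcal Q}$ satisfies
$\|w^*-w^\circ\|\le C\sqrt{c_1k}\le\sqrt k/100$ for $c_1$ small enough.

If two pointer paths differ at depth $k/2$, they differ at every later depth. Each of
the last $k/2$ blocks then contributes at least $\frac14\cdot2(1-\eta)\ge\frac14$ to
the squared distance between their points $w^\circ$. The two zeros are therefore at
least $\sqrt{k/8}-\sqrt k/50>\sqrt k/5$ apart. \hfill$\Box$

\subsection*{D. Proof of Lemma~\ref{lem_ptr}}

This is the standard round elimination argument \cite{nw,ccm}, included for
completeness. Fix the shared random bits. Pad the protocol to $k/2-2$ exchanges, and
let group $1$ announce its guess in exchange $k/2-1$. In addition, let the owner of
$v_{t-1}$ announce $v_t$ in exchange $t$. Let $\mathcal H_t$ be the transcript after
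$t$ exchanges. Its entropy is at most $\Theta=2k(B+\ln q)$ nats.

Let $\epsilon_t$ be the expected total variation distance between the law of
$v_{t+1}$ given $\mathcal H_t$ and the uniform law on the children of $v_t$. Then
$\epsilon_0=0$. For $t\ge1$, let $\mathcal G$ consist of $\mathcal H_{t-1}$ and the
$t$-th message of the group that does not own $v_{t-1}$. That group owns the children
$u$ of $v_{t-1}$. Let $\Delta_u$ be the total variation distance between the law of
$\pi(u)$ given $\mathcal G$ and the uniform law.

Given any partial transcript, the pointers of the two groups are independent. So the
law of $v_t$ given $\mathcal G$ is its law given $\mathcal H_{t-1}$. Likewise, the
law of $\pi(u)$ given $\mathcal H_t$ is its law given $\mathcal G$. Hence
\[
\epsilon_t=\E\Delta_{v_t}\le\epsilon_{t-1}+\E\,\frac1q\sum_u\Delta_u .
\]
The prior is a product. Given a value of $\mathcal G$ of probability $P$, the
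relative entropies of the $\pi(u)$ with respect to the uniform law therefore sum to
at most $\ln(1/P)$. The inequalities of Pinsker and Jensen give
$\epsilon_t\le\epsilon_{t-1}+\sqrt{\Theta/(2q)}$.

The guess is part of $\mathcal H_{k/2-1}$. It is thus correct with probability at
most $1/q+k\sqrt{\Theta/(2q)}$, which is less than $1/2$ for the stated $q$.
\hfill$\Box$

\end{document}
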